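# SOLVING DEGENERATE $l_1$-NORM PROBLEMS BY A SAFEGUARDED GNCS METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GNCS method minimizes $\|A^Tx-b\|_p^p$ with one weighted least squares solve per iteration. For $p=1$, Li proved that its limit points are optimal provided that its multipliers converge. We add a safeguard under which convergence of the multipliers becomes a conclusion. When progress is slow, the same iteration is run temporarily with an exponent slightly above one. For every $A$ of full rank, every $b$ and every starting point without zero residuals, the safeguard acts finitely often, and the residuals and multipliers converge Q-quadratically to an optimal pair. Neither nondegeneracy nor uniqueness is assumed. A second safeguard, of interior point type, gives the same conclusion with an explicit iteration bound. The proofs rest on two results for the unmodified method. For $p=1$ it converges quadratically near any strictly complementary optimal pair, however degenerate. For $1<p<\infty$ it converges to the solution without a linear independence assumption.

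**Key Words.** linear regression, $l_1$ estimation, degeneracy, GNCS, IRLS, affine scaling, quadratic convergence

**Subject Classification.** AMS/MOS: 65K05, 65K10, 90C05.

## 1. Introduction.

Fitting a linear model to data often leads to the problem

$$\min_{x\in\Re^n}\|A^Tx-b\|_p^p, \tag{1.1}$$

where $A$ is an $n\times m$ matrix of rank $n$ and $1\le p<\infty$. The choice $p=1$ is valued because its solution can ignore a few gross errors in $b$.

The same property makes $l_1$ problems degenerate. Suppose that all but four of several hundred travel times in a tomographic survey are exact, and that the $l_1$ fit recovers the true model. Then all but four residuals vanish, whereas nondegeneracy allows at most $n$ to do so (see §5).

Coleman and Li [3] introduced an affine scaling method for $p=1$ and proved global and quadratic convergence under primal and dual nondegeneracy. Li extended it, under the name GNCS, to $1<p<2$ in [10] and to all $p$ in [11]. The main theorem of [11], which is the result closest to ours, states that for $p=1$ every limit point is optimal *if the multipliers $\lambda_k$ converge*. This hypothesis concerns the whole infinite run, and the theorem gives no rate. For $1<p<2$, optimality of the limit is obtained in [10, 11] when the columns of $A$ with zero residual are linearly independent.

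Degeneracy is known to be a real obstacle for methods of this kind. Primal affine scaling converges on degenerate linear programs for step fractions up to $2/3$ [18], but it can fail for longer steps [12]. Quadratic convergence without nondegeneracy is known for methods that stay near the central path [21], which GNCS does not try to do.

Related results for iteratively reweighted least squares (IRLS) do not cover GNCS. Wolfe's analysis [19] is local. The global linear rate for $p=1$ in [13] uses smoothing and a condition on $A$. The high-accuracy bounds in [1, 5] concern other weights and exclude $p=1$. The primal-dual Newton method of [4] is analyzed on a regularized problem.

We prove the following for every $b$ and every starting point without zero residuals, in exact arithmetic.

* For $p=1$, unmodified GNCS converges quadratically from an explicit region around any strictly complementary optimal pair (Theorem 6). Every $l_1$ problem has such a pair.
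* For $1<p<\infty$, unmodified GNCS converges to the solution, its multipliers converge, and the objective gap eventually decreases linearly (Theorem 8).
* For $p=1$, GNCS with a safeguard that changes only the exponent converges globally and Q-quadratically, together with its multipliers (Theorem 10). This is the main result.
* With a different safeguard the same holds, and at most $O(\sqrt m\log\kappa)$ iterations are spent in the safeguard, where $\kappa$ is an explicit condition number (Theorem 12).

With either safeguard, all but finitely many iterations are exactly those of [11]. We do not claim that the unmodified $l_1$ iteration converges to a solution from every start. Also, the $l_1$ norm may increase while a safeguard acts.

The method and the first safeguard are described in §2 and analyzed in §3. The second safeguard is treated in §4, and §5 returns to data with spike errors.

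## 2. The GNCS method.

Let $V$ be the range of $A^T$. Problem (1.1) asks for the minimum of $\phi_p(r)=\|r\|_p^p$ over the residual set $\mathcal R=V-b$. Multipliers lie in $V^\perp$, the null space of $A$. For $\lambda\in V^\perp$, the value $r^T\lambda$ is the same for all $r\in\mathcal R$. Products, quotients and powers of vectors are taken componentwise.

For $p=1$, we call $(r^*,\lambda^*)\in\mathcal R\times V^\perp$ an *optimal pair* if $\|\lambda^*\|_\infty\le1$ and $\lambda_i^*=\operatorname{sgn}r_i^*$ whenever $r^*_i\neq0$. By duality, the residuals occurring in optimal pairs are the minimizers of $\phi_1$. The pair is *strictly complementary* if $|\lambda_i^*|<1$ whenever $r_i^*=0$. Such a pair always exists, by the theorem of Goldman and Tucker [7].

Fix parameters $\gamma,\tau,\rho\in(0,1)$, $\beta_f\in(0,\frac12)$, $\epsilon_0>0$ and $\alpha_{\max}>2$. A *starting pair* consists of $r_0\in\mathcal R$ with no zero component and any $\lambda_0\in V^\perp$. With $g=p|r|^{p-1}\operatorname{sgn}r$, the distance from optimality is measured by

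$$\eta=\max_i\ \max\Big\{\frac{|r_i||g_i-\lambda_i|}{\phi_0},\ |\lambda_i|-|g_i|\Big\}. \tag{2.1}$$

Here $\phi_0$ is the initial objective value. It stays fixed when the exponent is changed. Figure 1 restates the iteration of [11, Fig. 6].

> **Step 1.** If $g\in V^\perp$, set $\lambda=g$ and stop. Otherwise $\eta>0$. Put
> $$\theta_i=\frac{\eta}{\gamma|g_i|+\eta},\qquad w_i=\frac{|pg_i-(1-\theta_i)\lambda_i|}{|r_i|},\qquad W=\operatorname{diag}(w).$$
>
> **Step 2.** By a weighted least squares solve, find $d\in V$ such that $\lambda^+=g+Wd\in V^\perp$. Put $E=d^TWd=-g^Td>0$.
>
> **Step 3.** Choose $\alpha$ by the line search below, and put $r^+=r+\alpha d$.

FIG. 1. *One GNCS iteration with exponent $p$*

A *breakpoint* is a positive $\alpha$ at which a component of $r+\alpha d$ vanishes. Let $\breve\alpha=E/(p^2\sum_i|r_i|^{p-2}d_i^2)$. Let $\beta^*$ be the least breakpoint in $(\min\{(p-1)\epsilon_0,\breve\alpha\},\alpha_{\max})$ at which the right derivative of $\phi_p(r+\alpha d)$ is nonnegative. If there is none, let $\beta^*=\alpha_{\max}$. The line search takes the first of $\beta^*,1,\breve\alpha,\rho\breve\alpha,\rho^2\breve\alpha,\dots$ that satisfies

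$$\phi_p(r+\alpha d)<\phi_p(r)-\sigma\alpha E,\qquad \sigma=\tfrac{p-1}{p}\beta_f. \tag{2.2}$$

For $p=1$ this is always $\beta^*$. If the accepted $\alpha$ is a breakpoint, it is replaced by

$$\alpha^-+\tau'(\alpha-\alpha^-),\qquad \tau'=\max\{\tau,\gamma/(\gamma+\eta)\},$$

where $\alpha^-$ is the preceding breakpoint, or $0$ if there is none. The new step lies in $[\tau'\alpha,\alpha)$, produces no zero residual, and satisfies (2.2) by convexity.

The weights obey the following bounds from [10, 11].

**LEMMA 1.** *For all $i$, $(p-1+(1-\gamma)\theta_i)|g_i|\le w_i|r_i|\le(p+1)|g_i|$.*

*Proof.* Since $|\lambda_i|\le|g_i|+\eta$, we have $(1-\theta_i)|\lambda_i|\le(1-(1-\gamma)\theta_i)|g_i|$. ∎

For $p>1$ we use only the consequence

$$c_1|r_i|^{p-2}\le w_i\le c_2|r_i|^{p-2}, \tag{2.3}$$

with positive constants $c_1,c_2$. The IRLS weights also satisfy (2.3), as do the weights given by the variant formula (2.8) of [11].

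For $p=1$, every $\theta_i$ equals $\theta=\eta/(\gamma+\eta)$, and

$$w_i=\frac{\delta_i}{|r_i|},\qquad \delta_i=1-(1-\theta)g_i\lambda_i=\theta+(1-\theta)(1-g_i\lambda_i)\ge(1-\gamma)\theta. \tag{2.4}$$

Thus $Wr=g-(1-\theta)\lambda$, and Step 2 gives

$$\lambda^+-(1-\theta)\lambda=W(r+d). \tag{2.5}$$

The safeguarded method for $l_1$ problems is shown in Figure 2. It tolerates $K$ slow iterations per stage, where $K\ge1$ is arbitrary. In particular, its first $K$ iterations are those of the original method. The idea of alternating fast and safe steps is taken from interior point methods [20].

> Given a starting pair, **for** stages $j=1,2,\dots$ **do**
>
> **Step A.** Perform GNCS iterations with exponent $1$. If GNCS stops, return the optimal pair. Call an iteration *fast* if
> $$\eta_{k+1}\le2^{j-1}\min\{\eta_k,2^{-j}\}^2, \tag{2.6}$$
> and *slow* otherwise. After the $K$th slow iteration of the stage, go to Step B.
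>
> **Step B (recovery).** From the current pair, perform GNCS iterations with exponent $p=1+2^{-j}$ until $\|\nabla\phi_p(r)-\lambda\|_\infty\le2^{-j}$. Pass the resulting pair to the next stage.

FIG. 2. *The safeguarded GNCS algorithm*

If GNCS stops during Step B, then $\lambda=\nabla\phi_p(r)$ and the recovery is complete.

## 3. Convergence Properties.

We first show that the $l_1$ iteration converges quadratically once it reaches a certain region. We then show that every recovery ends, and that late recoveries end in that region.

For a positive diagonal matrix $W$, let $P=A^T(AWA^T)^{-1}AW$. For any $y\in\Re^m$, the unique $d\in V$ with $y+Wd\in V^\perp$ satisfies

$$d=-PW^{-1}y,\qquad y+Wd=(I-P^T)y. \tag{3.1}$$

As in [11], we rely on a theorem of Stewart [16].

**THEOREM 2.** *The matrices $P$ are bounded uniformly over all positive diagonal $W$.*

Fix $\chi\ge1$, depending only on $A$, with $\|P\|_\infty\le\chi$ and $\|I-P^T\|_\infty\le\chi$ for all such $W$.

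A nonzero vector of $V$ is *elementary* if its support is minimal. Up to scaling there are finitely many elementary vectors. Every $d\in V$ is a sum of at most $m$ elementary vectors $h$ that *conform* to $d$, meaning that $h_id_i>0$ whenever $h_i\ne0$ [14]. This gives a short proof of an estimate of Tseng and Luo [17].

**LEMMA 3.** *For each $y$ there is a constant $C(y)$, independent of $W$, such that the vector $d$ in (3.1) satisfies $\|d\|_1\le C(y)\,d^TWd$.*

*Proof.* Let $C(y)$ bound $\|h\|_1/|y^Th|$ over all elementary $h$ with $y^Th\neq0$. Each term $h$ of a conformal decomposition of $d$ has $-y^Th=h^TWd>0$. Hence $\|d\|_1=\sum\|h\|_1\le-C(y)\,y^Td=C(y)\,d^TWd$. ∎

The next lemma converts a rate for $\eta_k$ into a rate for the iterates.

**LEMMA 4.** *Let $p=1$, and suppose that an infinite GNCS sequence has $\eta_{k+1}\le\eta_k/2$ for all large $k$. Then $(r_k,\lambda_k)$ converges to an optimal pair $(\bar r,\bar\lambda)$. Moreover, for large $k$, $\|r_k-\bar r\|+\|\lambda_k-\bar\lambda\|$ lies between two positive constant multiples of $\eta_k$.*

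*Proof.* The residuals are bounded because $\phi_1$ decreases. We omit the index $k$ where possible. By (2.1),

$$\|\lambda\|_\infty\le1+\eta,\qquad |\phi_1(r)-r^T\lambda|\le m\phi_0\eta. \tag{3.2}$$

By (2.4), $\eta=O(\delta_i)$ and $|g_i-\lambda_i|=|\delta_i-\theta|/(1-\theta)=O(\delta_i)$. Since $\lambda\in V^\perp$, we have $E=-(g-\lambda)^Td$. The Cauchy–Schwarz inequality then gives

$$E\le\sum_i\frac{|r_i|(g_i-\lambda_i)^2}{\delta_i}=O\Big(\sum_i|r_i||g_i-\lambda_i|\Big)=O(\eta).$$

There are finitely many sign vectors $g$, so Lemma 3 yields $\|d\|=O(\eta)$. As $\alpha\le\alpha_{\max}$, the residuals converge to some $\bar r$, with $\|r_k-\bar r\|=O(\eta_k)$.

Since $r+d-\bar r\in V$, equations (2.5) and (3.1) give

$$\lambda^+-(1-\theta)\lambda=(I-P^T)W\bar r.$$

If $\bar r_i\ne0$, then $|g_i-\lambda_i|=O(\eta)$, and so $w_i=O(\eta)$. Therefore $\lambda^+-\lambda=O(\eta)$, and the multipliers converge with error $O(\eta_k)$. By (3.2) the limit is an optimal pair.

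For the reverse bound, let $k$ be large. If $\bar r_i\ne0$, then $|g_i-\lambda_i|=|\bar\lambda_i-\lambda_i|$. If $\bar r_i=0$, then $|r_i|=|r_i-\bar r_i|$. In both cases $|\lambda_i|-1\le|\lambda_i-\bar\lambda_i|$. Hence $\eta=O(\|r-\bar r\|+\|\lambda-\bar\lambda\|)$. ∎

From now on, $(r^*,\lambda^*)$ denotes any strictly complementary optimal pair of the $l_1$ problem. Let $B$ be the support of $r^*$ and $N$ its complement. Put

$$s_B=\min\Big\{1,\ \min_{i\in B}\frac{|r^*_i|}{\phi_0}\Big\},\qquad s_N=\min\Big\{1,\ \min_{i\in N}(1-|\lambda_i^*|)\Big\},$$

where an empty minimum is $+\infty$. For $0<\omega\le1$, we call a pair $(r,\lambda)\in\mathcal R\times V^\perp$ *$\omega$-adapted* if $r$ has no zero component and

$$r_i/r_i^*\ge\omega\quad(i\in B),\qquad|\lambda_i|\le1-\omega\quad(i\in N).$$

No condition is placed on the number or the rank of the columns indexed by $N$. The bound on $d$ in the next lemma parallels the bound on the predictor direction in [21].

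**LEMMA 5.** *Let $p=1$ and $L\ge\max\{2,\chi,1/\gamma,1/(\omega s_B)\}$. Suppose that $(r,\lambda)$ is $\omega$-adapted, that $\eta\le1/(8L^4)$, and that GNCS does not stop at this pair. Then*

$$\eta^+\le12L^5\eta^2,\qquad\|\lambda^+-\lambda\|_\infty\le3L^3\eta,\qquad r_i^+/r_i\ge1-3L^4\eta\quad(i\in B).$$

*Proof.* The iteration is invariant under a common scaling of $r$, $b$ and $\phi_0$, so we take $\phi_0=1$. Note that $\theta\le L\eta$. By (2.1) and (2.4),

$$\begin{aligned}
&g_i=\lambda_i^*,\quad |r_i|\ge1/L,\quad\delta_i\le2L\eta &&(i\in B),\\
&|r_i|\le L\eta,\quad\delta_i\ge\omega\ge 1/L &&(i\in N).
\end{aligned}$$

The set $N$ is not empty, since otherwise $g=\lambda^*\in V^\perp$ and the method stops.

We first bound the two directions. By (3.1), $d=-PW^{-1}(g-\lambda^*)$. The vector $W^{-1}(g-\lambda^*)$ vanishes on $B$, and its entries on $N$ are at most $2L^2\eta$ in modulus. By (2.5) and (3.1), $\lambda^+-(1-\theta)\lambda=(I-P^T)Wr^*$. The vector $Wr^*$ vanishes on $N$, and its entries on $B$ are at most $\delta_i/\omega\le2L^2\eta$ in modulus. Hence

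$$\|d\|_\infty\le2L^3\eta,\qquad\|\lambda^+-(1-\theta)\lambda\|_\infty\le2L^3\eta. \tag{3.3}$$

As $\theta\|\lambda\|_\infty\le2L\eta$, the bound on $\lambda^+-\lambda$ follows.

Next we locate the step. For $i\in N$, (2.5) and (3.3) give

$$|r_i+d_i|\le2L^4\eta\,|r_i|\le|r_i|/4. \tag{3.4}$$

So each $i\in N$ has a breakpoint $\beta_i\le4/3$, with $|\beta_i-1|\le\frac83L^4\eta$. For $i\in B$ we have $|d_i|/|r_i|\le2L^4\eta\le1/4$, so any breakpoint from $B$ is at least $4$.

Just beyond the last breakpoint from $N$, the gradient of $\phi_1$ is $-g_i$ on $N$ and $\lambda_i^*$ on $B$. Since $d^T\lambda^*=0$ and $\operatorname{sgn}d_i=-g_i$ on $N$, the slope there is

$$\sum_{i\in N}(-g_i-\lambda_i^*)d_i=\sum_{i\in N}(1+g_i\lambda_i^*)|d_i|\ge0.$$

Thus $\beta^*=\beta_i$ for some $i\in N$. Since $1-\tau'\le\theta$, the final step satisfies

$$\alpha\le\tfrac43,\qquad|\alpha-1|\le\tfrac83L^4\eta+\tfrac43L\eta\le3L^4\eta.$$

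The bound on $r_i^+/r_i$ follows from $\alpha|d_i|/|r_i|\le\frac83L^4\eta$.

It remains to bound $\eta^+$. For $i\in N$ we have $|\lambda_i^+|\le1-\omega+3L^3\eta<1$, and (3.4) gives

$$|r_i^+|\le|r_i+d_i|+|\alpha-1||d_i|\le6L^4\eta|r_i|\le6L^5\eta^2.$$

So these indices contribute at most $12L^5\eta^2$ to (2.1). For $i\in B$ the sign $g_i$ is unchanged, and $|r_i^+|\le\frac43|r_i|$. From $\lambda^+=g+Wd$ we obtain

$$|\lambda_i^+-g_i|=\frac{\delta_i|d_i|}{|r_i|}\le4L^5\eta^2,\qquad|r_i^+||\lambda_i^+-g_i|\le\tfrac43\delta_i|d_i|\le6L^4\eta^2.\qquad∎$$

**THEOREM 6.** *Let $p=1$ and $L=\max\{\chi,1/\gamma,2/(\omega s_B)\}$. Suppose that some iterate of unmodified GNCS is $\omega$-adapted and has $\eta\le1/(24L^5)$. Then from that iterate on,*

$$\eta_{k+1}\le12L^5\eta_k^2\le\eta_k/2. \tag{3.5}$$

*The method either stops at an optimal pair or converges to one Q-quadratically. In particular, the whole sequence $(r_k,\lambda_k)$ converges Q-quadratically if one of its limit points is a strictly complementary optimal pair.*

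*Proof.* We show by induction that the later iterates are $(\omega/2)$-adapted. As long as this holds, Lemma 5 gives (3.5), so the values of $\eta$ so far sum to at most $1/(12L^5)$. The multipliers have then moved by at most $1/(4L^2)\le\omega/2$ in total. Each $r_i$ with $i\in B$ has been multiplied by a factor of at least $1-1/(4L)\ge1/2$. Hence the next iterate is $(\omega/2)$-adapted as well.

Lemma 4 now turns (3.5) into Q-quadratic convergence. For the last assertion, take the limit point as $(r^*,\lambda^*)$. Iterates close enough to it are $(s_N/2)$-adapted and have arbitrarily small $\eta$. ∎

We turn to exponents $p>1$. Let

$$D(t,s)=|t|^p-|s|^p-p|s|^{p-1}\operatorname{sgn}(s)(t-s).$$

There are $k_1,k_2>0$, depending only on $p$, such that for $(s,t)\neq(0,0)$,

$$k_1(|s|+|t|)^{p-2}(t-s)^2\le D(t,s)\le k_2(|s|+|t|)^{p-2}(t-s)^2. \tag{3.6}$$

This standard estimate holds because $D(t,s)/((|s|+|t|)^{p-2}(t-s)^2)$ is homogeneous of degree zero and extends to a positive continuous function on $|s|+|t|=1$.

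**LEMMA 7.** *For $1<p<\infty$, the steps $\alpha_k$ are bounded above and bounded below by some $\alpha_{\min}>0$.*

*Proof.* We claim that, for some constant $C$ and all $0<\alpha\le1$,

$$\phi_p(r+\alpha d)-\phi_p(r)+\alpha E=\sum_iD(r_i+\alpha d_i,r_i)\le C\alpha^2E. \tag{3.7}$$

For $p\le2$ this is immediate from (3.6) and (2.3). For $p>2$ those estimates bound the sum by $O(\alpha^2(E+\|d\|_p^p))$, so we need $\|d\|_p^p=O(E)$.

Let $h$ be a term of a conformal decomposition of $d$. Then

$$\sum_iw_i|h_i||d_i|=-g^Th\le\sum_i|g_i||h_i|.$$

So some $i$ in the support of $h$ has $w_i|d_i|\le|g_i|$, and hence $|h_i|\le|d_i|\le p|r_i|/c_1$. The ratios of the nonzero entries of elementary vectors are bounded in terms of $A$. Therefore

$$\|h\|_\infty^p=O(|d_i|^p)=O(|r_i|^{p-2}d_i^2)=O(E).$$

There are at most $m$ terms $h$, so (3.7) follows.

Consequently (2.2) holds for all $\alpha\le\hat\alpha=\min\{1,1/(2C)\}$. The final step is thus at least $\tau\min\{(p-1)\epsilon_0,\breve\alpha,\rho\hat\alpha\}$ and at most $\max\{\alpha_{\max},\breve\alpha\}$. Finally, $c_1/p^2\le\breve\alpha\le c_2/p^2$ by (2.3). ∎

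**THEOREM 8.** *Let $1<p<\infty$, and let $\tilde r$ minimize $\phi_p$ on $\mathcal R$. From any starting pair, unmodified GNCS either stops at $\tilde r$ or satisfies $r_k\to\tilde r$ and $\lambda_k\to\nabla\phi_p(\tilde r)$. The gap $\Delta_k=\phi_p(r_k)-\phi_p(\tilde r)$ decreases Q-linearly, from the first iteration if $p\ge2$ and eventually if $p<2$.*

*Proof.* Assume that the sequence is infinite. The residuals are bounded, and (2.2) and Lemma 7 give

$$\Delta_{k+1}\le\Delta_k-\sigma\alpha_{\min}E_k. \tag{3.8}$$

In particular $E_k\to0$.

First let $p<2$. The weights are then bounded away from zero, so $d_k\to0$ and $r_{k+1}-r_k\to0$. Let $\bar r$ be a limit point, with zero set $Z$, and let $h\in V$ vanish on $Z$. Along a subsequence converging to $\bar r$, the weights on the support of $h$ are bounded. Hence $g_k^Th=-d_k^TW_kh\to0$ along that subsequence. So $\bar r$ is the unique minimizer of $\phi_p$ on $\{r\in\mathcal R:r_Z=0\}$. There are therefore finitely many limit points, and since $r_{k+1}-r_k\to0$, the whole sequence converges to $\bar r$.

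Suppose that $\bar g=\nabla\phi_p(\bar r)\notin V^\perp$. Define $u_k\in V$ by $\bar g+W_ku_k\in V^\perp$, and put

$$Q_k=u_k^TW_ku_k=-\bar g^Tu_k>0,\qquad \ell_k=\bar g^T(r_k-\bar r).$$

Lemma 3, applied to the fixed vector $\bar g$, gives $\|u_k\|_1=O(Q_k)$. Since $d_k,u_k\in V$ and $g_k\to\bar g$,

$$\bar g^Td_k=-u_k^TW_kd_k=g_k^Tu_k=-Q_k+(g_k-\bar g)^Tu_k=-(1+o(1))Q_k.$$

Moreover $W_k(r_k-\bar r)\to0$. Indeed, on $Z$ its entries are at most $c_2|r_{ik}|^{p-1}$ in modulus, and off $Z$ the weights are bounded. It follows that

$$\ell_k=-u_k^TW_k(r_k-\bar r)=o(Q_k).$$

Since $\alpha_k\ge\alpha_{\min}$, for all large $k$ we get

$$\ell_{k+1}=\ell_k+\alpha_k\bar g^Td_k<\min\{0,\ell_k\}.$$

This contradicts $\ell_k\to0$. Thus $\bar r=\tilde r$.

Now let $p>1$ be arbitrary, and put $e=r_k-\tilde r$ and $\tilde g=\nabla\phi_p(\tilde r)$. As $\tilde g\in V^\perp$, we have $\Delta_k=\sum_iD(r_{ik},\tilde r_i)$. By (2.3) and (3.6), $e^TW_ke\le C'\Delta_k$ for a constant $C'$. This holds for all $k$ if $p\ge2$. If $p<2$, it holds once $|r_{ik}|\ge|\tilde r_i|/2$ for all $i$, which is eventually true. By convexity,

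$$\Delta_k\le g_k^Te=-d_k^TW_ke\le(C'E_k\Delta_k)^{1/2}.$$

So $E_k\ge\Delta_k/C'$, and (3.8) gives the linear rate. This also proves that $r_k\to\tilde r$ when $p\ge2$.

Finally, (3.1) gives $\lambda_{k+1}-\tilde g=(I-P_k^T)(g_k-\tilde g)$, which tends to zero by Theorem 2. ∎

The $l_p$ solutions are known to approach a particular $l_1$ solution as $p\downarrow1$ [6]. We need a related statement that applies to inexact solutions and also controls the multipliers.

**LEMMA 9.** *There are $\omega\in(0,1]$, $C\ge1$ and $\bar\epsilon>0$, depending only on $A$, $b$, $\phi_0$ and $(r^*,\lambda^*)$, with the following property. Let $0<\epsilon\le\bar\epsilon$, let $r\in\mathcal R$ have no zero component, and let $\lambda\in V^\perp$ satisfy $\|\nabla\phi_{1+\epsilon}(r)-\lambda\|_\infty\le\epsilon$. Then $(r,\lambda)$ is $\omega$-adapted, and its measure (2.1) for exponent $1$ satisfies $\eta\le C\epsilon$.*

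*Proof.* Let $p=1+\epsilon\le3/2$, $z=\nabla\phi_p(r)$ and $t=\|r\|_\infty$. Since $|r_i|\le|r_i|^p+1$,

$$t^p-m\le p\phi_p(r)-\epsilon\|r\|_1\le r^T\lambda=(r^*)^T\lambda\le\|r^*\|_1(pt^\epsilon+\epsilon).$$

Hence $t\le m+2\|r^*\|_1$. All $O(\cdot)$ terms below are uniform in $r$, $\lambda$ and $\epsilon$.

Choose $q\in[\frac12,1)$ with $|\lambda_i^*|\le q$ on $N$, and put $T_i=(r_i-r_i^*)(z_i-\lambda_i^*)$. By orthogonality,

$$\sum_iT_i=(r-r^*)^T(z-\lambda)=O(\epsilon).$$

For $i\in N$, the inequality $s^{1+\epsilon}\ge s+\epsilon s\ln s\ge s-\epsilon$, valid for $s>0$, gives $T_i\ge(1-q)|r_i|-\epsilon$. For $i\in B$, the derivative of $|\cdot|^p$ is monotone and equals $\lambda_i^*+O(\epsilon)$ at $r_i^*$, so $T_i\ge-O(\epsilon)$. It follows that every $T_i$ is $O(\epsilon)$. In particular, $r_i=O(\epsilon)$ on $N$.

Let $i\in B$, and by symmetry assume $r_i^*>0$. If $r_i\le r_i^*/2$, then $T_i=O(\epsilon)$ forces $z_i\ge1-O(\epsilon)$. For small $\epsilon$ this gives $r_i\ge((1-O(\epsilon))/p)^{1/\epsilon}$, which is bounded below by a positive constant. In either case $r_i$ lies in a fixed compact subset of $(0,\infty)$. Hence $r_i/r_i^*$ is bounded away from zero, and

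$$\lambda_i-\lambda_i^*=O(\epsilon)\qquad(i\in B). \tag{3.9}$$

It remains to bound $\lambda$ on $N$, assuming that $N$ is not empty. Let $M=\max_{i\in N}|r_i|$. The vector $r-r^*\in V$ agrees with $r$ on $N$. The restriction map $V\to\Re^N$ has a linear right inverse on its range, so there is $v\in V$ with $v_N=r_N$ and $\|v\|=O(M)$. From $v^T(\lambda-\lambda^*)=0$ and (3.9),

$$\sum_{i\in N}|r_i|(|z_i|-q)\le O(\epsilon M). \tag{3.10}$$

Let $q'=(1+q)/2$, and suppose that $pM^\epsilon\ge q'$. An index attaining $M$ contributes at least $(q'-q)M$ to (3.10). An index with a negative contribution has $p|r_i|^\epsilon<q$, and hence $|r_i|\le(q/q')^{1/\epsilon}M$. Dividing (3.10) by $M$ gives

$$q'-q-m(q/q')^{1/\epsilon}\le O(\epsilon),$$

which is false for small $\epsilon$. Thus $|\lambda_i|\le q'+\epsilon$ on $N$, and the pair is $\omega$-adapted for a fixed $\omega$. The bound on $\eta$ follows from (3.9) and $r_N=O(\epsilon)$. ∎

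Lemma 9 and Theorem 6 already say something about the unmodified method. On any $l_1$ problem, it converges quadratically when started from the output of Step B with $j$ large enough. We can now prove the main result.

**THEOREM 10.** *Let $A$ have rank $n$, and let $b$, the starting pair and $K\ge1$ be arbitrary. The algorithm of Figure 2 performs finitely many recoveries, each of finite length. Their number is bounded in terms of $A$, $b$, $\gamma$ and $\phi_0$. Either the algorithm stops at an optimal pair of the $l_1$ problem, or $(r_k,\lambda_k)$ converges Q-quadratically to such a pair.*

*Proof.* Each recovery ends, by Theorem 8. Take $\omega$, $C$ and $\bar\epsilon$ from Lemma 9, and $L$ from Theorem 6. Suppose that a recovery takes place in a stage $j$ with

$$2^j\ge\max\{1/\bar\epsilon,\ 48C^2L^5\}. \tag{3.11}$$

Its output is $\omega$-adapted and has $\eta\le C2^{-j}\le1/(24L^5)$. By Theorem 6, (3.5) holds throughout stage $j+1$. In that stage $\eta_k\le C2^{-j}$, so $\eta_k\le2C\min\{\eta_k,2^{-j-1}\}$. Therefore

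$$\eta_{k+1}\le48C^2L^5\min\{\eta_k,2^{-j-1}\}^2\le2^j\min\{\eta_k,2^{-j-1}\}^2.$$

Every iteration of stage $j+1$ is thus fast, and no further recovery occurs.

So there is a last stage $j'$, and it contains fewer than $K$ slow iterations. If it is infinite, (2.6) gives $\eta_{k+1}\le\eta_k/2$ and $\eta_{k+1}\le2^{j'-1}\eta_k^2$ for all large $k$. Lemma 4 completes the proof. ∎

## 4. An Iteration Bound.

The recovery of Figure 2 needs nothing beyond GNCS itself, but Theorem 8 does not bound its length. We now give an alternative whose length is explicit. It perturbs the complementarity equation $|r|(g-\lambda)=0$ to $|r|(g-\lambda)=\mu\lambda$, that is, to

$$F_\mu(r,\lambda)\stackrel{\rm def}{=}(|r|+\mu)\lambda-r=0.$$

A similar equation appears in [2]. The analysis adapts the short-step argument of [15] and the centrality argument of [8].

The recovery keeps its own triple $(r,\lambda,\mu)$ from one stage to the next, starting from $(r_0,0,4\phi_0)$. A *shifted iteration* performs Step 2 of Figure 1 with

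$$g\ \text{ replaced by }\ \frac{r}{|r|+\mu},\qquad w=\frac{\mu}{(|r|+\mu)^2}.$$

It then sets $r^+=r+\alpha d$ and $\mu^+=(1-1/(32\sqrt m))\mu$. Here $\alpha\in(0,1]$ is any value for which $r^+$ has no zero component and $(1-\alpha)\|d\|_2\le\mu/100$. Step B is replaced by the following.

> **Step B′.** Apply shifted iterations to the stored triple until $\mu\le2^{-j}\phi_0$. Pass its pair $(r,\lambda)$ to the next stage.

**LEMMA 11.** *The stored triple always satisfies $\|F_\mu(r,\lambda)\|_2\le\mu/4$. The output of Step B′ has $\eta\le2^{1-j}$. If $2^{-j}\le s_B/(4m)$, this output is $s_N/(3m)$-adapted.*

*Proof.* The inequality holds initially because $\|r_0\|_2\le\phi_0$. Assume that it holds before a shifted iteration, and put $t=d/(|r|+\mu)$. By construction $F_\mu(r,\lambda^+)=\mu t$. From $d^T(\lambda^+-\lambda)=0$ we get $t^T(\mu t-F_\mu(r,\lambda))=0$. Hence $\|t\|_2\le1/4$, and $\lambda^+=(r+\mu t)/(|r|+\mu)$ has $\|\lambda^+\|_\infty<1$.

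Consider a component, by symmetry one with $r_i>0$. Direct calculation gives

$$(r_i+d_i+\mu)\lambda_i^+-(r_i+d_i)=\mu t_i^2.$$

If $r_i+d_i\ge0$, this is the $i$th component of $F_\mu(r+d,\lambda^+)$. If $r_i+d_i<0$, that component has the additional term $2|r_i+d_i|\lambda_i^+$. In this case $t_i<0$, and

$$\mu t_i\le(1+t_i)r_i+\mu t_i=r_i+d_i<0,\qquad t_i\le\lambda_i^+\le\frac{r_i}{r_i+\mu}<|t_i|.$$

So the additional term is at most $2\mu t_i^2$ in modulus, and $\|F_\mu(r+d,\lambda^+)\|_2\le3\mu/16$. Shortening the step adds at most $\mu/50$ to this norm, and reducing $\mu$ adds at most $\mu/32$. The total is below $31\mu/128\le\mu^+/4$, which proves the first assertion.

That assertion implies

$$\frac{3\mu}{4(|r_i|+\mu)}\le1-|\lambda_i|\le1-\lambda_i\operatorname{sgn}r_i\le\frac{5\mu}{4(|r_i|+\mu)}. \tag{4.1}$$

Hence $\eta\le5\mu/(4\phi_0)\le2^{1-j}$ at the output. Also,

$$\sum_i(|r_i|-\lambda_i^*r_i)+\sum_i(|r_i^*|-\lambda_ir_i^*)=\phi_1(r)-r^T\lambda\le\tfrac54m\mu,$$

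and every term on the left is nonnegative.

For $i\in N$ this gives $|r_i|+\mu\le9m\mu/(4s_N)$. By (4.1), $1-|\lambda_i|\ge s_N/(3m)$.

For $i\in B$, say with $r_i^*>0$, the condition on $j$ gives $\mu\le r_i^*/(4m)$. Thus $1-\lambda_i\le5m\mu/(4r_i^*)\le5/16$. This forces $r_i>0$, since otherwise $\lambda_i\le1/4$. By (4.1), $r_i+\mu\ge3r_i^*/(5m)$, and so $r_i\ge r_i^*/(3m)$. ∎

Define the condition number

$$\kappa=\frac{6m\chi}{\gamma\,s_Bs_N}.$$

**THEOREM 12.** *Under the assumptions of Theorem 10, its conclusions also hold with Step B′ in place of Step B. There are then at most $9+5\log_2\kappa$ recoveries, and together they use $O(\sqrt m\log\kappa)$ weighted least squares solves. For $0<\epsilon\le1/16$, an optimal pair or an iterate with $\eta\le\epsilon$ is found within*

$$O\Big(\big(\sqrt m+K\log\log\tfrac1\epsilon\big)\,\min\big\{\log\kappa,\ \log\tfrac1\epsilon\big\}\Big)$$

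*solves. The implied constants are absolute. Such an iterate satisfies $\phi_1(r)-\phi_1(r^*)\le(m+1)\phi_0\epsilon$.*

*Proof.* In the proof of Theorem 10, use Lemma 11 in place of Lemma 9, with $\omega=s_N/(3m)$, $C=2$ and $\bar\epsilon=s_B/(4m)$. Then $L\le\kappa$, so (3.11) holds as soon as $2^j\ge192\kappa^5$. The first $j$ recoveries together reduce $\mu$ from $4\phi_0$ to $2^{-j}\phi_0$, which takes $O(j\sqrt m)$ shifted iterations. This proves the assertions on convergence and on recoveries.

By Lemma 11, $\eta\le\epsilon$ after any recovery with $2^{1-j}\le\epsilon$. So only $O(\min\{\log\kappa,\log(1/\epsilon)\})$ stages can begin before this accuracy is reached. A stage contains at most $K$ slow iterations and at most $K$ runs of consecutive fast iterations.

With $\zeta=2^j\eta$, condition (2.6) reads $\zeta_{k+1}\le\frac12\min\{\zeta_k,1\}^2$. After $l$ consecutive fast iterations, therefore, $\eta\le2^{-2^{l-1}}$. Each run thus ends or reaches $\eta\le\epsilon$ within $O(\log\log(1/\epsilon))$ iterations, which gives the total.

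Finally, by (3.2),

$$\phi_1(r)\le(r^*)^T\lambda+m\phi_0\eta\le(1+\eta)\phi_1(r^*)+m\phi_0\eta,$$

and $\phi_1(r^*)\le\phi_0$. ∎

The factor $\sqrt m$ is the usual one for path-following methods, and we claim no new complexity bound for linear programming. Theorem 12 shows that this much path following always suffices to make the original GNCS iteration converge quadratically.

## 5. An Application to Data with Spike Errors.

Let $b=A^Tx^\circ+s$, where $x^\circ$ is the true model and $s$ has few nonzero entries. Suppose that $x^\circ$ is the unique $l_1$ solution. Then every strictly complementary optimal pair has $r^*=-s$. The set $B$ consists of the corrupted observations, and $N$ consists of all the others.

The tomographic example of [11] has 18 sources, 18 receivers, 136 cells and four spikes. With one ray for each source and receiver, exact recovery means 320 zero residuals for 136 unknowns. The corresponding columns of $A$ cannot be independent, so the rate results of [3, 11] do not apply.

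Our results do apply. By Theorem 6, unmodified GNCS converges quadratically once it reaches an adapted pair with sufficiently small $\eta$. By Theorems 10 and 12, either safeguarded method converges quadratically to the true model from every starting pair. The quantity $s_B$ in the bounds is the size of the smallest spike relative to $\phi_0$.

## 6. Conclusion.

The convergence theorem of [11] for $l_1$ problems assumes that the multipliers converge. With a safeguard that acts finitely often, this assumption is unnecessary. For every matrix of full rank, every right-hand side and every start without zero residuals, the residuals and multipliers converge Q-quadratically to an optimal pair. The safeguard can be GNCS itself at a nearby exponent, or a shifted iteration with an explicit bound on its cost.

The analysis is in exact arithmetic, and we report no numerical experiments. The choice of $K$ and the behavior of the two recoveries in floating point remain to be studied.
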